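\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\tA}{\tilde{\mathcal{A}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\bf Server Upgrades and Congestion in Optimally Controlled Queues with Abandonments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an $M/M/1+M$ queue whose manager chooses optimally from a compact set of service modes with non-negative costs. We ask which improvements of this set can lengthen the queue. For an infinite buffer, we prove a dichotomy: over all values of the remaining parameters, the largest increase in the stationary mean number of customers is either at most one or infinite. The first alternative holds if and only if the top speed does not fall and the reduction in the convex envelope of the service cost is a non-negative convex function of the rate. In that case the bound holds in the hazard rate order. These results cover the long-run average criterion, and the discounted criterion when losing a customer costs no more than holding that customer forever, with ties resolved in favor of idling. In particular, adding a faster mode can lengthen the queue, but by less than one customer on average, and this constant is sharp. Adding an efficient slower mode can lengthen it without bound. With a finite buffer the guarantee fails: a faster mode can turn a system that is almost always empty into one that is almost always full.
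\end{abstract}

\section{Introduction}
Hospitals, call centers and other systems with impatient customers often respond to congestion by investing in the server. They add a surge mode, introduce an intermediate staffing level, or install equipment that works faster at the same cost. Such an upgrade cannot reduce the optimal profit. Its effect on customers is less clear, because the manager revises the policy. A manager who can clear a long queue cheaply has less reason to prevent one from forming. The purpose of this paper is to determine which upgrades can increase congestion in this way, and by how much.

We use the model of Wu and Ayhan \cite{wu}, with non-negative service costs. Customers arrive at a single exponential server according to a Poisson process, and waiting customers abandon at a constant rate. The manager pays holding, abandonment and service costs, and collects a reward either at arrivals or at service completions. We compare the stationary numbers of customers $N$ and $\tilde N$ under the optimal policies for two sets of service modes, with all other parameters equal. Let $F$ and $\tilde F$ be the convex envelopes of the two service costs, both anchored at the origin. We call the change a \emph{convex upgrade} if the top speed does not fall and the saving $F-\tilde F$ is non-negative and convex. For an infinite buffer, we show that a convex upgrade always gives $\tilde N\leq N+1$ in the hazard rate order. For every other change, $\E\tilde N-\E N$ is unbounded as the remaining parameters vary. Under discounting we assume that an abandonment costs no more than holding a customer forever, and under both criteria the manager idles when always idling is optimal. We are not aware of an earlier characterization of this kind, with or without abandonments.

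Most of the literature on service rate control fixes the set of modes and studies how the optimal rate depends on the state. Monotonicity was established by Crabill \cite{crabill}, Stidham and Weber \cite{stidham}, and George and Harrison \cite{george}. For queues with abandonments, it was proved by \c{C}ekyay \cite{cekyay} under discounting and by Wu and Ayhan \cite{wu} under both criteria. The latter also showed that only the lower convex hull of the action set matters, and that the optimal rate in each state increases with the holding cost, the abandonment cost and the completion reward. \c{C}il et al.\ \cite{cil} gave a general method for such state-by-state comparisons. Light \cite{light} derived comparisons of state distributions in Markov decision processes from an ordering of the optimal policies. That route is unavailable here, since a convex upgrade can make the optimal server slower in some states and faster in others.

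Two earlier papers are closest to our question. Dimitrakopoulos and Burnetas \cite{dimi} studied the value of adding faster rates to an $M/M/1$ queue with admission control. They showed that this value grows with congestion and that the admission threshold rises. Vineeth and Mukherji \cite{vineeth}, following Berry and Gallager \cite{berry}, showed that without abandonments the order of growth of the cost--delay tradeoff depends on the shape of the service cost near the arrival rate. Their results already indicate that a new corner in the envelope can lengthen the queue considerably. Our converse builds on this idea, but it must treat arbitrary pairs of envelopes, including pairs with the same order of growth. The effect we study resembles the risk compensation described by Peltzman \cite{peltzman}. It differs from Braess's paradox in queueing networks (Cohen and Kelly \cite{cohen}) in that there is only one decision maker. Finally, ordering two functions by the convexity of their difference is reminiscent of Ross's \cite{ross} comparison of risk aversion.

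Section \ref{S2} describes the model and its optimality equations. Section \ref{S3} proves the one-customer bound for convex upgrades, and Section \ref{S4} proves the converse. Section \ref{S5} treats finite buffers. Section \ref{S6} classifies some common upgrades, shows that the bound is sharp, and gives a numerical example. Section \ref{S7} contains concluding remarks.

\section{Problem formulation}\label{S2}
A set of service modes is a non-empty compact set $\A\subset(0,\infty)\times[0,\infty)$. In mode $(\mu,f)\in\A$, the server works at rate $\mu$ and costs $f$ per unit time. Let $\mu_+$ be the largest rate in $\A$. Customers arrive at rate $\lambda>0$, and each customer not in service abandons at rate $\theta>0$. The holding cost rate is $h\geq0$, the cost of an abandonment is $c\geq0$, and the reward per customer is $r\geq0$. The buffer is infinite except in Section \ref{S5}.

If mode $(\mu,f)$ is used with $i\geq1$ customers present, then departures occur at rate $\mu+(i-1)\theta$ and cost accrues at rate $hi+c\theta(i-1)+f$. No cost accrues in state $0$. The manager may also idle, which exposes one more customer to abandonment. As in \cite{wu}, we represent idling by the additional action $(\mu,f)=(\theta,c\theta)$.

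Let $\alpha\geq0$ be the discount rate, where $\alpha=0$ stands for the long-run average criterion. We assume throughout that
\begin{equation}\label{ass}
\alpha c\leq h,
\end{equation}
which is automatic when $\alpha=0$. An \emph{environment} consists of parameters $(\lambda,\theta,h,c,r,\alpha)$ satisfying (\ref{ass}), together with the timing of the reward.

A reward paid at arrival does not affect the optimal policy. A reward paid at completion can also be removed. If $X(t)$ is the number in the system, then completions up to time $t$ equal arrivals minus abandonments minus $X(t)-X(0)$. Integration by parts shows that, up to a term independent of the policy, the completion reward amounts to replacing $(h,c)$ by $(h+\alpha r,c+r)$. (For $\alpha=0$, see also the Appendix of \cite{wu}.) This replacement preserves (\ref{ass}) and does not involve $\A$. Hence we set $r=0$ and minimize cost.

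Let $F:[0,\mu_+]\to[0,\infty)$ be the lower boundary of the convex hull of $\A\cup\{(0,0)\}$. It is continuous and convex, $F(0)=0$, and it does not depend on the environment. Following \cite{george}, we work with its conjugate
\[
\phi(y)=\max_{0\leq m\leq\mu_+}\{my-F(m)\}=\max\Big\{0,\ \max_{(\mu,f)\in\A}(\mu y-f)\Big\},
\]
which vanishes for $y\leq0$. Let $\psi$ be the right derivative of $\phi$. It is non-negative, non-decreasing and right-continuous, and $y$ is a subgradient of $F$ at $\psi(y)$. We also write $\Phi(y)$ for the maximum of $\mu y-f$ over $\A\cup\{(\theta,c\theta)\}$.

With $y_i=v(i)-v(i-1)$, the optimality equations are
\begin{equation}\label{OE}
\begin{aligned}
\alpha v(0)+g&=\lambda y_1,\\
\alpha v(i)+g&=hi+(i-1)\theta(c-y_i)+\lambda y_{i+1}-\Phi(y_i),\qquad i\geq1,
\end{aligned}
\end{equation}
where $g=0$ if $\alpha>0$. We use the following result of Guo et al.\ \cite{guo}, whose hypotheses are verified for this model in \cite[Sections 2 and 3]{wu}.

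\begin{theorem}\label{T21}
The equations (\ref{OE}) have a solution with $|v(i)|=O(i)$. If $\alpha>0$, then $v$ is the optimal discounted cost, and if $\alpha=0$, then $g$ is the optimal average cost. A stationary policy that attains the maximum in $\Phi(y_i)$ in every state $i\geq1$ is optimal.
\end{theorem}

By an optimal policy we mean a stationary deterministic policy that is optimal from every initial state. Denote its action in state $i$ by $(\mu_i,f_i)$, with $\mu_0=f_0=0$. The stationary number of customers $N$ satisfies
\begin{equation}\label{bal}
(\mu_i+(i-1)\theta)\,\Prob(N=i)=\lambda\,\Prob(N=i-1),\qquad i\geq1,
\end{equation}
so it has full support and finite moments. Averaging (\ref{OE}) with respect to this law shows that every optimal policy attains the maximum in $\Phi(y_i)$ in every state.

Subtracting the first equation in (\ref{OE}) from the others gives
\begin{equation}\label{rec}
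\lambda y_{i+1}=\lambda y_1+\alpha\sum_{j=1}^i y_j-hi+(i-1)\theta(y_i-c)+\Phi(y_i),\qquad i\geq1.
\end{equation}
Define
\[
\beta=\alpha+\theta,\qquad \bar y=\frac{h+c\theta}{\beta},\qquad w_i=\bar y-y_i,\qquad d_i=y_{i+1}-y_i.
\]
Since $\Phi$ is strictly increasing, we can write $\Phi(y_i)-\Phi(y_{i-1})=\gamma_id_{i-1}$ with $\gamma_i>0$ for $i\geq2$. Up to indexing, these are the intermediate values of \cite[Lemma 3.3]{wu}. Put $b_i=\gamma_i+(i-2)\theta$. Then (\ref{rec}) yields
\begin{align}
\lambda d_1&=\Phi(y_1)+\alpha y_1-h=\big[\Phi(y_1)-\theta(y_1-c)\big]-\beta w_1,\label{d1}\\
\lambda d_i&=b_id_{i-1}-\beta w_i,\qquad i\geq2.\label{di}
\end{align}
The bracket in (\ref{d1}) is non-negative. The next lemma is a strict version of the monotonicity theorem of \cite{wu}.

\begin{lemma}\label{L21}
Exactly one of the following holds.\\
(i) $y_i=\bar y$ for all $i$, and it is optimal to idle in every state.\\
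(ii) $y_1<y_2<\cdots<\bar y$, and $\Phi(y_i)=\phi(y_i)>\theta(\bar y-c)\geq0$ for all $i$. No optimal policy ever idles, $\mu_i$ is a subgradient of $\phi$ at $y_i$, and
\begin{equation}\label{inter}
\mu_{i-1}\leq\gamma_i\leq\mu_i,\qquad i\geq2.
\end{equation}
Moreover, (ii) holds if and only if $\phi(\bar y)>\theta(\bar y-c)$.
\end{lemma}
\begin{proof}
Suppose that $w_i<0$ for some $i$, and take the first such $i$. Then $d_i>0$ by (\ref{d1}) or (\ref{di}). By induction, $w_j<0$, $d_j>0$ and $\lambda d_j\geq(j-2)\theta d_{j-1}$ for all $j>i$. This factorial growth contradicts $|v(j)|=O(j)$. Hence $w_i\geq0$ for all $i$. If $d_i<0$ for some $i$, then (\ref{di}) now shows that all later $d_j$ are negative and grow factorially in absolute value. Hence $d_i\geq0$ for all $i$.

If $w_1=0$, then $w_i=0$ for all $i$, and (\ref{d1}) gives $\Phi(\bar y)=\theta(\bar y-c)$. This is (i).

Suppose that $w_1>0$. If $w_i>0$, then $d_i=0$ would give $d_{i+1}<0$, so $d_i>0$. Then $w_{i+1}=0$ would give $d_{i+1}>0$ and $w_{i+2}<0$, so $w_{i+1}>0$. Thus all $w_i$ and $d_i$ are positive. By (\ref{d1}),
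\[
\Phi(y_i)\geq\Phi(y_1)>h-\alpha\bar y=\theta(\bar y-c).
\]
The right side exceeds $\theta(y_i-c)$ and is non-negative by (\ref{ass}). Therefore only working modes attain $\Phi(y_i)$, and $\Phi(y_i)=\phi(y_i)$. The rate of such a mode is a subgradient of $\phi$ at $y_i$, and (\ref{inter}) follows from convexity.

Finally, $\phi(\bar y)\leq\max\{0,\Phi(\bar y)\}=\theta(\bar y-c)$ in case (i), whereas $\phi(\bar y)\geq\phi(y_1)>\theta(\bar y-c)$ in case (ii).
\end{proof}

In case (i) we adopt the convention that the manager idles in every state. This matters only if a working mode ties with idling. In case (ii) we call the system \emph{active}, and ties may be broken arbitrarily.

We compare two sets $\A$ and $\tA$ in a common environment, and mark all quantities of the second system with a tilde. We say that $\tA$ is a \emph{convex upgrade} of $\A$ if
\[
\tilde\mu_+\geq\mu_+\quad\text{and}\quad F-\tilde F\text{ is non-negative and convex on }[0,\mu_+].
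\]
By conjugacy, $\tilde\phi\geq\phi$ holds if and only if $\tilde\mu_+\geq\mu_+$ and $\tilde F\leq F$ on $[0,\mu_+]$.

\section{Congestion after a convex upgrade}\label{S3}
The main result of this section is the following bound.

\begin{theorem}\label{T31}
Let $\tA$ be a convex upgrade of $\A$. Then in every environment, and for every pair of optimal policies,
\begin{equation}\label{hr}
\frac{\Prob(\tilde N>i+1)}{\Prob(\tilde N=i+1)}\leq\frac{\Prob(N>i)}{\Prob(N=i)},\qquad i\geq0.
\end{equation}
That is, $\tilde N$ is smaller than $N+1$ in the hazard rate order. In particular,
\begin{equation}\label{mean}
\Prob(\tilde N>i)\leq\Prob(\tilde N>0)\,\Prob(N\geq i)\ \text{ for all }i\geq0,\qquad\text{and}\qquad\E\tilde N<\E N+1.
\end{equation}
The long-run fraction of customers who abandon increases by less than $\theta/\lambda$.
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item The upgrade lowers the marginal cost $y_1$ of the first customer (Lemma \ref{L31}).
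\item Convexity of the saving gives a single crossing property for the translates of $\psi$ and $\tilde\psi$ (Lemma \ref{L32}).
\item These two facts force the ratio $\tilde w_i/w_i$ to be non-decreasing (Lemma \ref{L33}).
\item This monotonicity orders two auxiliary birth-death chains, with death rates $b_i$ and $\tilde b_i$ (Lemma \ref{L34}). Each auxiliary chain lies between its queue and that queue shifted by one customer.
\end{enumerate}

\begin{lemma}\label{L31}
Suppose that $\tilde\phi\geq\phi$ and that the first system is active. Then $\tilde y_1\leq y_1$, so the second system is also active. The inequality is strict if $\tilde\phi(y_i)>\phi(y_i)$ for some $i$.
\end{lemma}
\begin{proof}
Since $\tilde\phi(y_i)\geq\phi(y_i)>0$, we have $\tilde\Phi(y_i)\geq\tilde\phi(y_i)$. Let $e_i=\tilde y_i-y_i$ and suppose that $e_1\geq0$. By (\ref{rec}) and induction, $e_i\geq0$ and
\[
\lambda e_{i+1}\geq\lambda e_1+(i-1)\theta e_i+\tilde\phi(y_i)-\phi(y_i),\qquad i\geq1.
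\]
If $e_1>0$, or if $\tilde\phi(y_i)>\phi(y_i)$ for some $i$, then $e_j>0$ for some $j\geq2$, and the sequence is unbounded. This contradicts Lemma \ref{L21}.
\end{proof}

For the next three lemmas, assume that $\tA$ is a convex upgrade of $\A$ and that the first system is active.

\begin{lemma}\label{L32}
If $\tilde\psi(\tilde z)>\psi(z)$, then $\tilde\psi(\tilde z+\tilde t)\geq\psi(z+t)$ whenever $\tilde t\geq t\geq0$.
\end{lemma}
\begin{proof}
By right-continuity we may assume that $\tilde t>t$. If the conclusion fails, then
\[
m_1=\psi(z)<m_2=\tilde\psi(\tilde z)\leq m_3=\tilde\psi(\tilde z+\tilde t)<m_4=\psi(z+t)\leq\mu_+.
\]
Here $z$ is a subgradient of $F$ at $m_1$, and $\tilde z$ is a subgradient of $\tilde F$ at $m_2$. Hence the chord of $F-\tilde F$ over $[m_1,m_2]$ has slope at least $z-\tilde z$. In the same way, the chord over $[m_3,m_4]$ has slope at most $(z+t)-(\tilde z+\tilde t)<z-\tilde z$. This contradicts the convexity of $F-\tilde F$.
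\end{proof}

\begin{lemma}\label{L33}
The sequence $\tilde w_i/w_i$, $i\geq1$, is non-decreasing.
\end{lemma}
\begin{proof}
Suppose not. Let $n$ be the first index with $\tilde w_{n+1}/w_{n+1}<\tilde w_n/w_n$, and put $\kappa=\tilde w_n/w_n$. Then $\tilde d_n>\kappa d_n$, and $\kappa\geq\tilde w_1/w_1\geq1$ by Lemma \ref{L31}. We first show that
\begin{equation}\label{ahead}
\tilde\psi(\tilde y_n+\kappa t)\geq\psi(y_n+t)\qquad\text{for all }t\geq0.
\end{equation}

Let $n=1$. Since $\tilde d_1>d_1$ and $\tilde y_1\leq y_1$, equation (\ref{d1}) gives
\[
\int_0^\infty\tilde\psi(\tilde y_1-u)\,\mathrm du=\tilde\phi(\tilde y_1)>\phi(y_1)=\int_0^\infty\psi(y_1-u)\,\mathrm du.
\]
Thus $\tilde\psi(\tilde y_1-u)>\psi(y_1-u)$ for some $u>0$. Lemma \ref{L32}, with increments $u+\kappa t\geq u+t$, gives (\ref{ahead}).

Let $n\geq2$. The minimality of $n$ gives $\tilde d_{n-1}\leq\kappa d_{n-1}$. By (\ref{di}),
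\[
0<\lambda(\tilde d_n-\kappa d_n)=\tilde\gamma_n\tilde d_{n-1}-\kappa\gamma_nd_{n-1}+(n-2)\theta(\tilde d_{n-1}-\kappa d_{n-1}),
\]
so $\tilde\gamma_n\tilde d_{n-1}>\kappa\gamma_nd_{n-1}$. Because $\tilde\psi\geq0$, it follows that
\[
\kappa\int_0^{d_{n-1}}\tilde\psi(\tilde y_n-\kappa u)\,\mathrm du\ \geq\ \tilde\gamma_n\tilde d_{n-1}\ >\ \kappa\gamma_nd_{n-1}=\kappa\int_0^{d_{n-1}}\psi(y_n-u)\,\mathrm du.
\]
Thus $\tilde\psi(\tilde y_n-\kappa u)>\psi(y_n-u)$ for some $u>0$. Lemma \ref{L32}, with increments $\kappa(u+t)\geq u+t$, again gives (\ref{ahead}).

Now let $e_i=\kappa w_i-\tilde w_i$. Then $e_{n+1}>e_n=0$, and
\[
e_{i+1}-e_i=\tilde d_i-\kappa d_i,\qquad\tilde y_i=\tilde y_n+\kappa(y_i-y_n)+e_i.
\]
Suppose that $e_i>e_{i-1}\geq0$ for some $i>n$. The second identity and (\ref{ahead}) imply
\[
\tilde\gamma_i=\int_0^1\tilde\psi\big((1-s)\tilde y_{i-1}+s\tilde y_i\big)\,\mathrm ds\geq\int_0^1\psi\big((1-s)y_{i-1}+sy_i\big)\,\mathrm ds=\gamma_i.
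\]
Therefore, by (\ref{di}),
\[
\lambda(e_{i+1}-e_i)=\tilde b_i\tilde d_{i-1}-\kappa b_id_{i-1}+\beta e_i\geq b_i(e_i-e_{i-1})+\beta e_i>\beta e_i.
\]
By induction, $e_{i+1}>(1+\beta/\lambda)e_i>0$ for all $i>n$. This is impossible, since $e_i\leq\kappa w_1$.
\end{proof}

Define $\rho_1=1$ and $\rho_i=\rho_{i-1}\lambda/b_i$ for $i\geq2$. These are the stationary weights of a birth-death chain on $\{1,2,\dots\}$. Let $S_i=\sum_{j>i}\rho_j/\rho_i$.

\begin{lemma}\label{L34}
For all $i\geq1$, $\tilde S_i\leq S_i$.
\end{lemma}
\begin{proof}
Put $a_i=\rho_iw_i$ and $T_i=\sum_{j\geq i}a_j$. Multiplying (\ref{di}) by $\rho_i$ gives $\lambda\rho_id_i=\lambda\rho_{i-1}d_{i-1}-\beta a_i$. Since $\rho_id_i\to0$, summation yields $\beta T_{i+1}=\lambda\rho_id_i$ for $i\geq1$. Hence
\[
\frac{T_{i+1}}{a_i}=\frac{\lambda}{\beta}\Big(1-\frac{w_{i+1}}{w_i}\Big).
\]
By Lemma \ref{L33}, $\tilde T_{i+1}/\tilde a_i\leq T_{i+1}/a_i$, or equivalently $\tilde T_{i+1}/\tilde T_i\leq T_{i+1}/T_i$, for all $i$. Multiplying these inequalities gives $\tilde T_j/\tilde a_i\leq T_j/a_i$ for all $j>i$. The weights $\tilde w_i/\tilde w_j$ are positive and increasing in $j$, so summation by parts gives the first inequality in
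\[
\tilde S_i=\sum_{j>i}\frac{\tilde a_j}{\tilde a_i}\,\frac{\tilde w_i}{\tilde w_j}\leq\sum_{j>i}\frac{a_j}{a_i}\,\frac{\tilde w_i}{\tilde w_j}\leq\sum_{j>i}\frac{a_j}{a_i}\,\frac{w_i}{w_j}=S_i.
\]
The second inequality is Lemma \ref{L33}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T31}]
By (\ref{bal}),
\[
R_i:=\frac{\Prob(N>i)}{\Prob(N=i)}=\sum_{k\geq1}\prod_{j=i+1}^{i+k}\frac{\lambda}{\mu_j+(j-1)\theta}.
\]
If the first system always idles, its death rate in state $j$ is $j\theta$. The death rate of the second system in state $j+1$ is larger, so $\tilde R_{i+1}\leq R_i$. Otherwise both systems are active, and (\ref{inter}) gives
\[
\mu_{j-1}+(j-2)\theta\leq b_j\leq\mu_j+(j-1)\theta,\qquad j\geq2.
\]
Thus $R_{i+1}\leq S_{i+1}\leq R_i$, and likewise for the second system. By Lemma \ref{L34},
\[
\tilde R_{i+1}\leq\tilde S_{i+1}\leq S_{i+1}\leq R_i,
\]
which is (\ref{hr}).

Inequality (\ref{hr}) states that $\Prob(\tilde N>i+1\mid\tilde N>i)\leq\Prob(N>i\mid N\geq i)$. Taking products and then summing over $i$ gives (\ref{mean}), and also $\E(\tilde N-1)^+<\E N$. If the second system is active, its abandonment rate is therefore less than $\theta\E N$, while that of the first is at least $\theta\E N-\theta$. If the second system always idles, then so does the first, by Lemma \ref{L31}.
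\end{proof}

\section{Congestion after any other change}\label{S4}
We now show that no other change of the set of modes admits a finite bound.

\begin{theorem}\label{T41}
Suppose that $\tA$ is not a convex upgrade of $\A$. Then for every $K>0$ there is an environment with $\alpha=c=r=0$ in which $\E\tilde N-\E N>K$ for every pair of optimal policies.
\end{theorem}

Together with Theorem \ref{T31}, this gives the dichotomy.

\begin{corollary}\label{C41}
For any $\A$ and $\tA$, the supremum of $\E\tilde N-\E N$ over all environments is at most $1$ if $\tA$ is a convex upgrade of $\A$, and is infinite otherwise.
\end{corollary}

Throughout this section $\alpha=c=r=0$. The proof of Theorem \ref{T41} proceeds as follows.
\begin{enumerate}
\item If $\tilde\phi\geq\phi$ fails, an overloaded system gives the result (Lemma \ref{L41}).
\item Otherwise $F-\tilde F$ is not convex. We place $\lambda$ at a point where $\tilde F$ is more curved than $F$ (Lemma \ref{L42}), and let $\theta\to0$ (Lemma \ref{L43}).
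\item We estimate the limiting optimal costs for small $h$ (Lemmas \ref{L44} and \ref{L45}).
\item Since $\E N$ is the derivative of the optimal cost in $h$, these estimates rule out any bound on $\E\tilde N-\E N$.
\end{enumerate}

\begin{lemma}\label{L41}
The conclusion of Theorem \ref{T41} holds if $\tilde\phi(y)<\phi(y)$ for some $y$.
\end{lemma}
\begin{proof}
Both functions vanish on $(-\infty,0]$, so $\psi(z')>\tilde\psi(z')$ for some $z'>0$. By right-continuity, $\psi(z')>\tilde\psi(z)$ for some $z>z'$. Note that $\phi(z)>0$. Fix $\lambda$ so large that
\[
z-\phi(z)/\lambda>z'\qquad\text{and}\qquad m:=\psi(z')(1-\mu_+/\lambda)>\tilde\psi(z).
\]
Let $h=\theta z$ with $\theta<\phi(z)/z$. Then $\bar y=z$ and the first system is active. Summing (\ref{bal}) gives $\lambda=\E\mu_N+\theta\E(N-1)^+$. Consequently,
\[
\lambda y_1=g=\theta z\,\E N+\E f_N\geq z\lambda-\E[z\mu_N-f_N]\geq z\lambda-\phi(z).
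\]
Hence $y_i>z'$ and $\mu_i\geq\psi(z')$ for all $i\geq1$. Since $\Prob(N=0)\leq\mu_+/\lambda$ by (\ref{bal}), we obtain $\theta\E(N-1)^+\leq\lambda-m$. In the second system $\tilde y_i\leq z$, so every rate in use is at most $\max\{\tilde\psi(z),\theta\}$. Thus
\[
\E\tilde N-\E N\geq\frac{m-\max\{\tilde\psi(z),\theta\}}{\theta}-1,
\]
which tends to infinity as $\theta\to0$.
\end{proof}

For the rest of the section, assume that $\tilde\mu_+\geq\mu_+$ and that $F-\tilde F$ is not convex on $[0,\mu_+]$.

\begin{lemma}\label{L42}
There are numbers $0<\lambda-\delta<\lambda+\delta<\mu_+$, $q\in(0,1)$, $\varepsilon>0$, $s$ and $\tilde s$ such that the functions
\[
J(m)=F(m)-F(\lambda)-s(m-\lambda),\qquad\tilde J(m)=\tilde F(m)-\tilde F(\lambda)-\tilde s(m-\lambda)
\]
satisfy $J\geq0$ on $[0,\mu_+]$, $J\leq q\tilde J$ on $[\lambda-\delta,\lambda+\delta]$, and $\tilde J(m)\geq\varepsilon(m-\lambda)^2$ on $[0,\tilde\mu_+]$.
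\end{lemma}
\begin{proof}
A pointwise limit of convex functions is convex. Hence $k(m)=F(m)-q\tilde F(m)+\varepsilon_0m^2$ is not convex for some $q\in(0,1)$ and $\varepsilon_0>0$. Take an interval on which $k$ rises above its chord, and let $\lambda$ maximize the difference. Then $\lambda$ is an interior point, and $k(m)\leq k(\lambda)+\ell(m-\lambda)$ for $|m-\lambda|\leq\delta$, where $\ell$ is the slope of the chord and $\delta$ is small.

Let $s$ be a subgradient of $F$ at $\lambda$, so that $J\geq0$, and let $\tilde s=(s-\ell+2\varepsilon_0\lambda)/q$. The inequality for $k$ becomes
\[
J(m)+\varepsilon_0(m-\lambda)^2\leq q\tilde J(m),\qquad|m-\lambda|\leq\delta.
\]
Since $\tilde J$ is convex and vanishes at $\lambda$, it follows that $\tilde J(m)\geq\varepsilon_0\delta|m-\lambda|$ for $|m-\lambda|\geq\delta$. Take $\varepsilon=\varepsilon_0\delta/\tilde\mu_+$.
\end{proof}

Fix this $\lambda$ as the arrival rate, and write $g_\theta(h)$ for the optimal average cost. Let $\mathcal M$ be the set of sequences $0=m_0<m_1\leq m_2\leq\cdots\leq\mu_+$ with $\sup_im_i>\lambda$. Each such sequence determines a probability vector $p$ through $m_ip_i=\lambda p_{i-1}$, and $\sum_ip_im_i=\lambda$. Define
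\[
G(h)=\inf_{\mathcal M}\sum_{i\geq0}p_i\big(hi+J(m_i)\big)=\inf_{\mathcal M}\sum_{i\geq0}p_i\big(hi+F(m_i)\big)-F(\lambda).
\]
Define $\tilde{\mathcal M}$ and $\tilde G$ in the same way. Both $G$ and $\tilde G$ are non-negative.

\begin{lemma}\label{L43}
For each $h>0$, $g_\theta(h)\to F(\lambda)+G(h)$ and $\tilde g_\theta(h)\to\tilde F(\lambda)+\tilde G(h)$ as $\theta\to0$.
\end{lemma}
\begin{proof}
The two proofs are identical. For small $\theta$ we have $\phi(h/\theta)>h$, so the system is active. For a sequence in $\mathcal M$, the equations (\ref{OE}) give $g_\theta=\lambda y_1$ and
\[
g_\theta\leq hi+F(m_i)+\lambda y_{i+1}-(m_i+(i-1)\theta)y_i,\qquad i\geq1.
\]
Let $p^\theta$ be the stationary law for the death rates $m_i+(i-1)\theta$. Averaging gives $g_\theta\leq\sum_ip_i^\theta(hi+F(m_i))$. As $\theta\downarrow0$, the ratios $p_i^\theta/p_0^\theta$ increase to $p_i/p_0$. Hence $\limsup g_\theta\leq F(\lambda)+G(h)$.

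For the lower bound, take a sequence $\theta\to0$ along which $g_\theta$ tends to its lower limit and each optimal rate $\mu_i$ converges, say to $m_i$. The $m_i$ are non-decreasing by (\ref{inter}). Also $\mu_1g_\theta/\lambda=\mu_1y_1\geq\phi(y_1)>h$, so $m_1>0$. Since $h\E N\leq g_\theta$, the stationary laws are tight. They therefore converge to a probability vector $p$ with $m_ip_i=\lambda p_{i-1}$, and its summability forces $\sup_im_i>\lambda$. Thus the limit belongs to $\mathcal M$. As $f_i\geq F(\mu_i)$, Fatou's lemma gives $\liminf g_\theta\geq F(\lambda)+G(h)$.
\end{proof}

The lower bound in the next lemma is a version of the square-root bound of \cite{berry,vineeth}.

\begin{lemma}\label{L44}
We have $\tilde G(h)\to0$ as $h\to0$. Moreover, there is $C_1>0$ such that $\tilde G(h)\geq C_1h^{2/3}-h$ for all $h>0$.
\end{lemma}
\begin{proof}
For the constant rate $\lambda+\eta$, the average of $\tilde J$ is $(\eta\tilde J(0)+\lambda\tilde J(\lambda+\eta))/(\lambda+\eta)$. This tends to $0$ with $\eta$, which proves the first claim.

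Now take any sequence in $\tilde{\mathcal M}$, with law $p$ and mean $\bar n$. For every $i$ we have $\sum_{j>i}p_j(m_j-\lambda)=\lambda p_i$. By Markov's inequality, some $p_i$ is at least $1/(4(\bar n+1))$. Therefore
\[
\sum_jp_j\tilde J(m_j)\geq\varepsilon\Big(\sum_jp_j|m_j-\lambda|\Big)^2\geq\frac{\varepsilon\lambda^2}{16(\bar n+1)^2}.
\]
Adding $h\bar n$ and minimizing over $\bar n$ gives the second claim.
\end{proof}

The inequality $J\leq q\tilde J$ holds only near $\lambda$. We next show that little is lost by using only rates in that range.

\begin{lemma}\label{L45}
There is $C_2$ such that $G(h)\leq q\,\tilde G(h/q)+C_2\,h\log(1/h)$ for $0<h\leq1/2$.
\end{lemma}
\begin{proof}
Take a sequence $(m_i)\in\tilde{\mathcal M}$, with law $p$ and mean $\bar n$, and set $m_i=p_i=0$ for $i<0$. For $i\in\mathbb Z$, let $m_i'$ be the point of $[\lambda-\delta,\lambda+\delta]$ nearest to $m_i$. Let
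\[
i_0=\max\{i:m_i<\lambda-\delta\},\qquad i_1=\sup\{i:m_i\leq\lambda+\delta\},
\]
so that $0\leq i_0\leq i_1\leq\infty$. Define weights $u_i$, $i\in\mathbb Z$, by $m_i'u_i=\lambda u_{i-1}$ and $u_{i_0}=p_{i_0}$. Then $u_i\geq p_i$ for all $i$, with equality for $i_0\leq i\leq i_1$.

Let $L=\lceil(\lambda/\delta)\log(1/h)\rceil$, and let $X$ have law proportional to $u_i$ on $\{i\geq-L\}$. The normalizing constant is at least $1$. The sequence with rate $m'_{j-L}$ in state $j\geq1$ belongs to $\mathcal M$, and its stationary law is that of $X+L$. We bound its service cost and its mean in turn.

The balance equations give
\[
\delta\sum_{i\leq i_0}u_i=\lambda p_{i_0}=\sum_{i\leq i_0}p_i(\lambda-m_i),\qquad
\delta\sum_{i>i_1}u_i=\lambda p_{i_1}=\sum_{i>i_1}p_i(m_i-\lambda),
\]
where the second identity is needed only if $i_1<\infty$. By convexity, $\tilde J(m)/|m-\lambda|$ is non-decreasing as $m$ moves away from $\lambda$. Hence $\sum_iu_i\tilde J(m_i')\leq\sum_ip_i\tilde J(m_i)$. The empty state has probability at most $u_{-L}\leq(1-\delta/\lambda)^L\leq h$. By Lemma \ref{L42}, the average of $J$ under the new sequence is thus at most
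\begin{equation}\label{serv}
q\sum_ip_i\tilde J(m_i)+hJ(0).
\end{equation}

Let $\nu=\E[X\mid X\leq i_1]$. Since $p_i/u_i$ is non-decreasing on $\{i\leq i_1\}$, $\nu$ is at most the mean of $p$ conditioned on that set. Hence $\nu\leq\bar n$, which bounds $\E X$ if $i_1=\infty$. Suppose that $i_1<\infty$, and put $U_i=\sum_{j=-L}^iu_j$. The ratio $U_i/u_i$ is non-decreasing because $m_i'$ is. Therefore
\[
i_1-\nu=\sum_{i=-L}^{i_1-1}\frac{U_i}{U_{i_1}}\leq\sum_{i=-L}^{i_1-1}\frac{u_i}{u_{i_1}}\leq\frac{U_{i_1}}{u_{i_1}}.
\]
Beyond $i_1$ the weights are geometric, so $\Prob(X>i_1)\leq(\lambda/\delta)u_{i_1}/U_{i_1}$ and $\E[X-i_1\mid X>i_1]=1+\lambda/\delta$. It follows that
\[
\E X=\nu+\Prob(X>i_1)\,(i_1-\nu+1+\lambda/\delta)\leq\bar n+1+2\lambda/\delta.
\]

Combining this with (\ref{serv}), we obtain
\[
G(h)\leq q\sum_ip_i\Big(\frac hq\,i+\tilde J(m_i)\Big)+h\big(L+1+2\lambda/\delta+J(0)\big).
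\]
Taking the infimum over $\tilde{\mathcal M}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T41}]
By Lemma \ref{L41}, we may work in the setting of Lemma \ref{L42}. Suppose that, for all $\theta,h>0$, some pair of optimal policies satisfies $\E\tilde N-\E N\leq K$. The function $g_\theta(h)$ is an infimum of affine functions of $h$. It is therefore concave, and $\E N$ under any optimal policy is a supergradient. The same holds for $\tilde g_\theta$. Integrating over $[h',h]$ gives
\[
\big[\tilde g_\theta(h)-g_\theta(h)\big]-\big[\tilde g_\theta(h')-g_\theta(h')\big]\leq Kh,\qquad0<h'<h.
\]
Let $\theta\to0$ and then $h'\to0$. By Lemmas \ref{L43} and \ref{L44} and $G\geq0$, we obtain $\tilde G(h)\leq G(h)+Kh$. With $A(h)=\tilde G(h)/h$, Lemma \ref{L45} now gives
\[
A(h)\leq A(h/q)+K+C_2\log(1/h),\qquad0<h\leq1/2.
\]
Hence $A(q^n)=O(n^2)$. But $A(q^n)\geq C_1q^{-n/3}-1$ by Lemma \ref{L44}, a contradiction.
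\end{proof}

\section{Systems with finite buffer}\label{S5}
Suppose now that arrivals who find $B$ customers in the system are lost. The optimal rate may then fall as the buffer fills \cite[Theorem 5.1]{wu}, so the stationary law can have a second peak at $B$. A slowdown in a single state can move almost all of the mass from one peak to the other. As a result, Theorem \ref{T31} fails even for the addition of a faster mode, which is a convex upgrade (see Corollary \ref{C61}).

\begin{theorem}\label{T51}
Let $B\geq3$ and $\zeta>0$. There are a set $\A$ of three modes, a set $\tA$ obtained by adding one faster mode, and an environment with $\alpha=c=r=0$, such that every pair of optimal policies for buffer size $B$ satisfies
\[
\Prob(N=0)>1-\zeta\qquad\text{and}\qquad\Prob(\tilde N=B)>1-\zeta.
\]
\end{theorem}
\begin{proof}
Take $\lambda=h=1$. The optimality equations are
\begin{equation}\label{fin}
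y_1=g,\qquad y_{i+1}=g-i+(i-1)\theta y_i+\Phi(y_i)\quad(1\leq i\leq B),\qquad y_{B+1}=0.
\end{equation}
We temporarily allow $\theta=0$. State $B$ is reachable from every state under every policy, so the model is unichain. Hence (\ref{fin}) has a solution, and in any solution $g$ is the optimal average cost \cite[Section 8.4]{put}. With finitely many modes, $g$ is a minimum over finitely many policies and is continuous in $\theta\geq0$ and in the service costs. By (\ref{fin}), so is each $y_i$. For $\theta>0$ every policy is irreducible, and the optimal policies are exactly those that attain each $\Phi(y_i)$.

Let $M$ be large and $\varepsilon=M^{3/2-B}$. Put $d_{B-1}=-1/2$ and $d_{i-1}=(1+d_i)/M$ for $2\leq i\leq B-1$. Then $0<d_i\leq2/M$ for $i\leq B-2$. Define $z_1,\dots,z_B$ by $z_{i+1}=z_i+d_i$ and $z_1+\varepsilon z_B=B$. As $M\to\infty$, $z_i\to B$ for $i<B$, and $z_B\to B-1/2$. We specify four modes through their lines $\mu y-f$:
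\begin{align*}
\ell_1(y)&=\varepsilon y,&\ell_2(y)&=1+d_1+4(y-z_1)-\eta,\\
\ell_3(y)&=1+d_1+M(y-z_1),&\ell_4(y)&=\ell_3(y)+M(y-z_{B-1})+\eta'.
\end{align*}
Their rates are $\varepsilon$, $4$, $M$ and $2M$. Their costs are non-negative for large $M$ and small $\eta,\eta'\geq0$. Let $\A$ consist of the first three modes and $\tA$ of all four.

First let $\theta=\eta=\eta'=0$. For large $M$, the line $\ell_3$ is maximal at $z_1,\dots,z_{B-1}$. Its only ties are with $\ell_2$ at $z_1$ and with $\ell_4$ at $z_{B-1}$. At $z_B$, only $\ell_1$ is positive. Substitution shows that $y_i=z_i$ solves (\ref{fin}) for both systems.

We now perturb the three parameters in turn. First take $\eta'>0$ small. The formerly optimal policy that uses mode 4 in state $B-1$ becomes strictly cheaper, so $\tilde y_1<z_1$. By continuity, mode 2 is then the unique maximizer at $\tilde y_1$, and mode 1 is the unique maximizer at $\tilde y_B$. Next take $\eta>0$ small enough to preserve these two facts. The vector $z$ still solves (\ref{fin}) for the first system, now with unique maximizers: mode 3 in states $1,\dots,B-1$ and mode 1 in state $B$. Finally take $\theta\in(0,\varepsilon/B)$ small enough to preserve all of these unique maximizers.

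In the first system the death rates are at least $M,\dots,M,\varepsilon$. Hence $\Prob(N=i)\leq M^{-1/2}\Prob(N=0)$ for all $i\geq1$. In the second system they are at most $4,3M,\dots,3M,2\varepsilon$. Hence, for all $i<B$,
\[
\Prob(\tilde N=i)\leq8\varepsilon(3M)^{B-2}\,\Prob(\tilde N=B)\leq3^BM^{-1/2}\,\Prob(\tilde N=B).
\]
The theorem follows by taking $M$ large.
\end{proof}

\section{Examples}\label{S6}
We return to the infinite buffer and apply Corollary \ref{C41} to three common upgrades.

\begin{corollary}\label{C61}
(i) Adding a compact set of modes with rates at least $\mu_+$ is a convex upgrade. It raises the mean number of customers by less than one in every environment.\\
(ii) Adding one mode $(\mu,f)$ with $\mu<\mu_+$ and $f<F(\mu)$ raises the mean by an arbitrarily large amount in suitable environments.\\
(iii) Let $\A$ be finite and $F$ not linear. For every $s>1$ sufficiently close to $1$, multiplying all rates by $s$ at unchanged costs raises the mean by an arbitrarily large amount in suitable environments.
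\end{corollary}
\begin{proof}
(i) Let $\phi_1(y)$ be the maximum of $\mu y-f$ over the new modes. Then $\phi_1-\phi$ is non-decreasing, and it is non-positive at $0$. If it is never positive, then $\tilde F=F$. Otherwise there is $t\geq0$ such that $\tilde\phi=\phi$ on $(-\infty,t]$ and $\tilde\psi\geq\mu_+$ on $[t,\infty)$. Hence $\tilde F(m)=\sup_{y\leq t}\{my-\phi(y)\}$ for $m\leq\mu_+$. This equals $F(m)$ for $m\leq\psi(t)$ and $mt-\phi(t)$ for $m\geq\psi(t)$. Thus $F-\tilde F$ vanishes on $[0,\psi(t)]$ and is non-negative and convex on $[\psi(t),\mu_+]$, so it is convex.

(ii) The function $F-\tilde F$ vanishes at $0$ and at $\mu_+$, but is positive at $\mu$.

(iii) Here $\tilde F(m)=F(m/s)$. Let $m_0\in(0,\mu_+)$ be a corner of $F$. For $s$ close to $1$, $F$ is affine near $sm_0$, whereas $\tilde F$ has a corner there. Hence $F-\tilde F$ is not convex.
\end{proof}

The additive constant in Theorem \ref{T31} cannot be lowered, and it cannot be replaced by a multiplicative one.

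\begin{proposition}\label{P61}
Consider sets of two modes to which one faster mode is added, under the long-run average criterion. Over these systems, the supremum of $\E\tilde N-\E N$ is $1$. The ratio $\E\tilde N/\E N$ and the ratio of the abandonment rates are both unbounded.
\end{proposition}
\begin{proof}
Let $M>2$, $\lambda=1$, $\theta=M^{-2}$ and $c=r=0$. Take
\[
\A=\{(1/M,\,0),\ (M,\,M-1/M)\},\qquad\tA=\A\cup\{(2M,\,2M-1/M)\}.
\]
The three lines $\mu y-f$ meet at $y=1$. Both systems are active for every $h>0$, because $\phi(\bar y)\geq\bar y/M>\theta\bar y$. The optimal costs $y_1$ and $\tilde y_1$ are continuous in $h$, and $y_1$ increases strictly from $0$ to $\infty$. Choose $h$ with $y_1=1$. Then $y_2>1$, so $\tilde\phi(y_2)>\phi(y_2)$, and Lemma \ref{L31} gives $\tilde y_1<1$. After a small increase of $h$, we have $\tilde y_1<1<y_1$.

The first system now uses rate $M$ in every state. Comparison with an $M/M/1$ queue gives
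\[
\E N\leq\frac1{M-1},\qquad\E(N-1)^+\leq\frac1{M(M-1)}.
\]
The second system uses rate $1/M$ in state $1$, and its death rate in state $2$ is at most $2M+1$. By (\ref{bal}),
\[
\E\tilde N\geq\Prob(\tilde N\geq1)\geq\frac M{M+1},\qquad\E(\tilde N-1)^+\geq\Prob(\tilde N\geq2)\geq\frac M{2(M+1)^2}.
\]
Letting $M\to\infty$ and using Corollary \ref{C61}(i) completes the proof.
\end{proof}

The effect is also visible at moderate speeds. Let $\lambda=1$, $\theta=0.01$, $h=35$ and $\alpha=c=r=0$, so that $\bar y=3500$. Take
\[
\A=\{(1,0),(6,205)\},\qquad\tA=\A\cup\{(8,290)\}.
\]
Both systems are active. In both, rate $1$ is the unique best working mode when $y_i<41$, and it is not optimal when $y_i>41$.

If $y_1\leq41$, then (\ref{rec}) gives $y_2\leq47$, $y_3\leq48.47$, $y_4<23$ and $y_5<0$, contrary to $\phi(y_5)>0$. Hence $y_1>41$, and the first system always serves at rate $6$. If $\tilde y_1\geq41$, then (\ref{rec}) bounds $\tilde y_2,\dots,\tilde y_6$ below by $47$, $57$, $102$, $427$ and $2992$, and gives $\tilde y_7>\bar y$. Hence $\tilde y_1<41$, and the upgraded system serves a lone customer at rate $1$.

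As in the last proof, $\E N\leq1/5$ and $\E(N-1)^+\leq1/30$, whereas $\Prob(\tilde N\geq2)\geq1/17.02$ and $\E\tilde N>0.58$. The faster mode thus multiplies the mean number of customers by more than $2.9$ and raises the abandonment rate by more than $75\%$.

\section{Conclusion}\label{S7}
We have identified the changes to a server that keep congestion under control, whatever the demand and costs, once the manager re-optimizes. With an infinite buffer, non-negative service costs and $\alpha c\leq h$, they are exactly the convex upgrades. A convex upgrade adds less than one customer on average, while any other change can add arbitrarily many. With a finite buffer, even a faster mode can take the system from nearly always empty to nearly always full.

Two questions remain open. The first is to characterize the upgrades that never increase the mean at all. The second concerns discounting with $\alpha c>h$, where modes lying above the envelope $F$ may be used to delay a departure and a different condition may be needed.

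\begin{thebibliography}{99}
\bibitem{berry} Berry, R. A. and Gallager, R. G. (2002) ``Communication over Fading Channels with Delay Constraints,'' {\em IEEE Transactions on Information Theory}, 48, 1135--1149.
\bibitem{cekyay} \c{C}ekyay, B. (2024) ``Discounted Cost Exponential Semi-Markov Decision Processes with Unbounded Transition Rates: a Service Rate Control Problem with Impatient Customers,'' {\em Probability in the Engineering and Informational Sciences}, 38, 668--694.
\bibitem{cil} \c{C}il, E. B., \"Ormeci, E. L., and Karaesmen, F. (2009) ``Effects of System Parameters on the Optimal Policy Structure in a Class of Queueing Control Problems,'' {\em Queueing Systems}, 61, 273--304.
\bibitem{cohen} Cohen, J. E. and Kelly, F. P. (1990) ``A Paradox of Congestion in a Queuing Network,'' {\em Journal of Applied Probability}, 27, 730--734.
\bibitem{crabill} Crabill, T. B. (1972) ``Optimal Control of a Service Facility with Variable Exponential Service Times and Constant Arrival Rate,'' {\em Management Science}, 18, 560--566.
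\bibitem{dimi} Dimitrakopoulos, Y. and Burnetas, A. (2012) ``The Value of Service Rate Flexibility in an M/M/1 Queue with Admission Control,'' arXiv:1205.4315.
\bibitem{george} George, J. M. and Harrison, J. M. (2001) ``Dynamic Control of a Queue with Adjustable Service Rate,'' {\em Operations Research}, 49, 720--731.
\bibitem{guo} Guo, X., Hern\'andez-Lerma, O., and Prieto-Rumeau, T. (2006) ``A Survey of Recent Results on Continuous-Time Markov Decision Processes,'' {\em TOP}, 14, 177--261.
\bibitem{light} Light, B. (2019) ``Stochastic Comparative Statics in Markov Decision Processes,'' arXiv:1904.05481.
\bibitem{peltzman} Peltzman, S. (1975) ``The Effects of Automobile Safety Regulation,'' {\em Journal of Political Economy}, 83, 677--725.
\bibitem{put} Puterman, M. L. {\em Markov Decision Processes}. John Wiley \& Sons, New York, 1994.
\bibitem{ross} Ross, S. A. (1981) ``Some Stronger Measures of Risk Aversion in the Small and the Large with Applications,'' {\em Econometrica}, 49, 621--638.
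\bibitem{vineeth} Vineeth, B. S. and Mukherji, U. (2013) ``On the Optimal Tradeoff of Average Service Cost Rate, Average Utility Rate, and Average Delay for the State Dependent M/M/1 Queue,'' arXiv:1311.0486.
\bibitem{wu} Wu, R. and Ayhan, H. (2025) ``Service Rate Control in Queues with Abandonments,'' arXiv:2511.08523.
\end{thebibliography}
\end{document}
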